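# Sharp Stepsize Thresholds for an Adaptive Inertial Proximal Gradient Method in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This work studies the inertial proximal gradient method of Kankam and Cholamjiak, with stepsize constant $\delta$ and inertial parameters $\theta_n\ge0$, on solvable convex problems in Hilbert spaces. For Lipschitz gradients and $\theta_n\to\theta\in(0,1)$, we prove that the method converges weakly on every problem if and only if $\delta\le\Delta(\theta)$, where $\Delta$ is an explicit function decreasing from $1$ to $1/2$. The exact bound is $\sqrt2$ when $\theta_n\to0$, and $1/2$ for the FISTA parameters. Above these bounds we construct cycles. When $\theta=\limsup\theta_n<1$ and $\delta<\Delta(\theta)$, weak convergence needs only a continuous gradient of linear growth. For positive inertia, the growth exponent cannot be increased.

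**MSC:** 65K05; 90C25; 90C30

**Keywords:** inertial technique; proximal gradient method; adaptive stepsize; weak convergence; sharp threshold

## 1. Introduction and Preliminaries

Many models in imaging and statistical learning lead to the problem

$$\min_{x\in H}F(x):=f(x)+g(x), \tag{1.1}$$

where $H$ is a real Hilbert space, $f$ is convex and differentiable, and $g$ is proper, convex and lower semi-continuous. For $\alpha>0$, the proximal operator $\operatorname{prox}_{\alpha g}=(Id+\alpha\partial g)^{-1}$ satisfies

$$z-\operatorname{prox}_{\alpha g}(z)\in\alpha\,\partial g(\operatorname{prox}_{\alpha g}(z)). \tag{1.2}$$

The forward-backward method iterates the map $T_\alpha=\operatorname{prox}_{\alpha g}(Id-\alpha\nabla f)$. For an $L$-Lipschitz gradient, Beck and Teboulle [1] accelerated it as follows.

**Algorithm 1.1** (FISTA). Let $x^0=x^1\in H$ and $t_1=1$. Calculate

$$t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2,\qquad \theta_n=\frac{t_n-1}{t_{n+1}},\qquad x^{n+1}=T_{1/L}\big(x^n+\theta_n(x^n-x^{n-1})\big).$$

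In 2025, Boţ, Fadili and Nguyen [2] proved that these iterates converge weakly. Jang and Ryu [3] independently proved point convergence of Nesterov's method in finite dimension.

To avoid the constant $L$, Bello Cruz and Nghia [4] used a linesearch.

**Algorithm 1.2.** Given $x^n$, find by backtracking a stepsize $\alpha_n$ such that $x^{n+1}=T_{\alpha_n}(x^n)$ satisfies

$$\alpha_n\|\nabla f(x^{n+1})-\nabla f(x^n)\|\le\delta\|x^{n+1}-x^n\|.$$

They took $\delta<1/2$. Salzo [5] obtained weak convergence for $\delta<1$ when $\nabla f$ is uniformly continuous on weakly compact subsets of $\operatorname{dom}g$.

Methods without linesearch were developed for locally Lipschitz gradients by Malitsky and Mishchenko [6] and by Latafat et al. [7]. Oikonomidis et al. [8] extended them to locally $\nu$-Hölder gradients, with the best-iterate rate $O(n^{-\nu})$. These results are finite-dimensional and have no inertia. Liu, Wang and Liu [9] studied FISTA with an adaptive stepsize for Lipschitz gradients. For monotone inclusions, Alves and Marcavillaca [10] gave sufficient conditions linking inertia to a relative error tolerance.

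Kankam and Cholamjiak [11] combined inertia with a nonincreasing adaptive stepsize (Algorithm 2.1 below). Their Theorem 2.2 asserts weak convergence when $\nabla f$ is Lipschitz, $\delta\in(0,1)$ and $\sum\theta_n<\infty$.

This work keeps their iteration and determines which values of $\delta$ are admissible. For $\theta\in[0,1]$, define

$$h_\theta(p)=\frac{1-\theta p}{\sqrt{(1-p^2)(1-2\theta p+\theta^2)}},\qquad \Delta(\theta)=\inf_{0\le p<1}h_\theta(p),\qquad \overline\Delta(\theta)=\begin{cases}\sqrt2,&\theta=0,\\ \Delta(\theta),&\theta>0.\end{cases} \tag{1.3}$$

We prove two results for solvable problems.

- Let $\theta_n\to\theta<1$, or let $(\theta_n)$ be the FISTA sequence and $\theta=1$. The method converges weakly on all problems with Lipschitz gradient exactly when $\delta\le\overline\Delta(\theta)$.
- Let $\theta=\limsup\theta_n<1$ and $\delta<\Delta(\theta)$. The method converges weakly whenever $\nabla f$ is continuous and has linear growth.

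To our knowledge, both results are new. The second requires neither uniform continuity nor a linesearch. Its growth condition does not appear in the non-inertial results [5–8], and we show that it cannot be omitted for this inertial method.

We use three standard facts; see [12] for the first two.

**(F1)** If $f$ is convex and $\nabla f$ is $L$-Lipschitz on $H$, then for all $x,z\in H$,
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\tfrac1{2L}\|\nabla f(z)-\nabla f(x)\|^2 .$$

**(F2)** (Opial) Let $S\ne\emptyset$. If $\lim\|x^n-x_*\|$ exists for each $x_*\in S$, and all weak sequential cluster points of $(x^n)$ lie in $S$, then $(x^n)$ converges weakly to a point of $S$.

**(F3)** A nonnegative, summable and eventually nonincreasing sequence is $o(1/n)$.

The function $\Delta$ enters the convergence proof through the following identity.

**Lemma 1.3.** *The function $\Delta$ is strictly decreasing, with $\Delta(0)=1$ and $\Delta(1)=1/2$. For each $\theta\in[0,1)$ there are $\lambda\in[0,1)$ and $\mu,B>0$, with $\lambda\mu<1$ and with $\lambda>0$ if $\theta>0$, such that for all $u,w\in H$,*

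$$2\langle w+u,w\rangle-\mu\|w+\lambda u\|^2-\frac{\Delta(\theta)^2}{\mu}\|w+u\|^2=B\big(\theta^2\|w\|^2-\|u\|^2\big). \tag{1.4}$$

*Proof.* The endpoint values follow from $h_0(p)=(1-p^2)^{-1/2}$ and $h_1(p)=(2+2p)^{-1/2}$. For $\theta=0$, take $\lambda=0$ and $\mu=B=1$.

Let $0<\theta<1$. The derivative

$$\partial_p\log h_\theta(p)=-\frac{\theta}{1-\theta p}+\frac p{1-p^2}+\frac{\theta}{1-2\theta p+\theta^2}$$

is negative at $0$ and positive on $[\theta,1)$. Hence the infimum is attained at some $p\in(0,\theta)$. Put

$$\lambda=\frac p\theta,\qquad \mu=\frac{1-\theta p}{1-p^2},\qquad \sigma=\frac{1-\theta p}{1-2\theta p+\theta^2}=\frac{\Delta(\theta)^2}\mu .$$

Vanishing of the derivative means $\sigma+\lambda\mu=1$. So the mixed terms cancel on the left of (1.4), which becomes $(2-\sigma-\mu)\|w\|^2-B\|u\|^2$ with $B=\sigma+\mu\lambda^2$.

Evaluate this form at plane vectors with $\|w\|=1$, $\|u\|=\theta$ and $\langle u,w\rangle=-\theta p$. Its value is

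$$2(1-\theta p)-\mu(1-p^2)-\sigma(1-2\theta p+\theta^2)=0 .$$

Thus $2-\sigma-\mu=B\theta^2$, which proves (1.4).

Finally, for $\theta>0$,

$$\partial_\theta\log h_\theta(p)=-\frac{\theta(1-p^2)}{(1-\theta p)(1-2\theta p+\theta^2)}<0.$$

Since the infimum is attained for every $\theta<1$, the function $\Delta$ is strictly decreasing. ∎

Section 2 proves the convergence theorems. Section 3 shows their sharpness and lists values of the threshold. Section 4 concludes.

## 2. Main Results

We always assume (A1), and we state when (A2) or (A3) is used.

**(A1)** $f:H\to\mathbb R$ is convex and continuously differentiable, $g$ is proper, convex and lower semi-continuous, and $S=\operatorname{argmin}F\neq\emptyset$.

**(A2)** $\sup_{x\in H}\|\nabla f(x)\|/(1+\|x\|)<\infty$.

**(A3)** $\nabla f$ is $L$-Lipschitz on $H$ for some $L>0$.

Clearly (A3) implies (A2). The method is that of [11], with any $\delta>0$ allowed.

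**Algorithm 2.1.** Given $\delta>0$, $\alpha_1>0$, $\theta_n\ge0$ and $x^0=x^1\in H$, calculate

$$z^n=x^n+\theta_n(x^n-x^{n-1}),\qquad x^{n+1}=\operatorname{prox}_{\alpha_ng}(z^n-\alpha_n\nabla f(z^n)).$$

With $E_n=\|\nabla f(z^n)-\nabla f(x^{n+1})\|$, set

$$\alpha_{n+1}=\begin{cases}\min\{\delta\|z^n-x^{n+1}\|/E_n,\ \alpha_n\}&\text{if }E_n\ne0,\\ \alpha_n&\text{otherwise.}\end{cases} \tag{2.1}$$

We write $F_*=\min F$ and $P_n=F(x^n)-F_*$, which is finite for $n\ge2$.

**Theorem 2.2.** *Let $(x^n)$ be generated by Algorithm 2.1, and let $\theta=\limsup\theta_n<1$. Assume one of the following:*

- **(C1)** *(A2) holds and $\delta<\Delta(\theta)$;*
- **(C2)** *(A3) holds and $\delta\le\overline\Delta(\theta)$.*

*Then we have:*

1. *$\lim\|x^n-x_*\|$ exists for each $x_*\in S$, and $\sum_n\big(\|x^{n+1}-x^n\|^2+\alpha_nP_{n+1}\big)<\infty$.*
2. *The sequence $(x^n)$ converges weakly to a point of $S$.*
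3. *Under (C2), $P_n=o(1/n)$.*
4. *If $\nabla f$ is $\nu$-Hölder on bounded sets, where $0<\nu\le1$, then $\min_{2\le k\le n}P_k=o(n^{-\nu})$.*

*Proof.* The letter $C$ denotes constants independent of $n$, which may change from line to line. Put

$$v^n=x^n-x^{n-1},\quad d^n=z^n-x^{n+1},\quad e^n=\alpha_n\big(\nabla f(z^n)-\nabla f(x^{n+1})\big),\quad r^{n+1}=d^n-e^n .$$

**Step 1: basic inequalities.** By (2.1), the sequence $(\alpha_n)$ is positive and nonincreasing, and $\alpha_{n+1}E_n\le\delta\|d^n\|$. Hence

$$\|e^n\|\le\delta\|d^n\|+\eta_n,\qquad \eta_n:=(\alpha_n-\alpha_{n+1})E_n. \tag{2.2}$$

Under (A3) we have $\alpha_n\ge\min\{\alpha_1,\delta/L\}$, and therefore

$$\|e^n\|\le\delta_n\|d^n\|,\qquad \delta_n:=\delta\alpha_n/\alpha_{n+1}\to\delta. \tag{2.3}$$

From (1.2),

$$d^n-\alpha_n\nabla f(z^n)\in\alpha_n\partial g(x^{n+1}),\qquad r^{n+1}\in\alpha_n\partial F(x^{n+1}). \tag{2.4}$$

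Let $\kappa=\min\{1/4,1/(L\alpha_1)\}$ when (A3) is assumed, and $\kappa=0$ otherwise. For $y\in\operatorname{dom}g$, convexity and (F1) give

$$\begin{aligned}
\alpha_n(g(y)-g(x^{n+1}))&\ge\langle d^n-\alpha_n\nabla f(z^n),y-x^{n+1}\rangle,\\
\alpha_n(f(y)-f(z^n))&\ge\alpha_n\langle\nabla f(z^n),y-z^n\rangle,\\
\alpha_n(f(z^n)-f(x^{n+1}))&\ge\alpha_n\langle\nabla f(x^{n+1}),d^n\rangle+\tfrac\kappa2\|e^n\|^2 .
\end{aligned}$$

Adding these, we obtain

$$2\alpha_n(F(y)-F(x^{n+1}))\ge2\langle d^n,y-x^{n+1}\rangle-2\langle e^n,d^n\rangle+\kappa\|e^n\|^2. \tag{2.5}$$

Equivalently,

$$\|x^{n+1}-y\|^2+2\alpha_n(F(x^{n+1})-F(y))\le\|z^n-y\|^2-\|d^n\|^2+2\langle e^n,d^n\rangle-\kappa\|e^n\|^2. \tag{2.6}$$

This step uses no restriction on $\delta$ or $\theta_n$.

**Step 2: an energy inequality.** We show that there are $a,b>0$, $a'\in\{0,1\}$ and $N\ge2$ such that

$$W_n:=2\alpha_nP_n+a\|v^n\|^2+a'\|r^n\|^2$$

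satisfies

$$W_{n+1}+b\|v^{n+1}\|^2\le W_n+C\eta_n^2\qquad(n\ge N), \tag{2.7}$$

with the last term absent under (C2). Fix $n\geq 2$, and write $w=-v^{n+1}$ and $u=\theta_nv^n$, so that $d^n=w+u$.

*Case (C1), or (C2) with $\theta>0$.* Take $\lambda,\mu,B$ from Lemma 1.3. By (2.4),

$$2\alpha_n(P_n-P_{n+1})\ge2\langle d^n-e^n,w\rangle.$$

Multiply this by $1-\lambda$, and add $\lambda$ times (2.5) with $y=x^n$. Young's inequality and (1.4) yield

$$\begin{aligned}
2\alpha_n(P_n-P_{n+1})&\ge2\langle d^n,w\rangle-2\langle e^n,w+\lambda u\rangle+\lambda\kappa\|e^n\|^2\\
&\ge B(\theta^2\|w\|^2-\|u\|^2)+\frac{\Delta(\theta)^2\|d^n\|^2-(1-\lambda\mu\kappa)\|e^n\|^2}{\mu}.
\end{aligned}$$

Under (C1), the last fraction is at least $\varepsilon\|d^n\|^2-C\eta_n^2$ for some $\varepsilon>0$, by (2.2). Under (C2) we have $0<\lambda\mu\kappa<1$. So (2.3) shows that, for some $\varepsilon>0$, the fraction is at least $\varepsilon\|d^n\|^2$ for all large $n$.

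With $s=(1+\theta)/2$, we have $\|d^n\|^2\ge(1-s)(\|w\|^2-\|u\|^2/s)$. Thus

$$2\alpha_n(P_n-P_{n+1})\ge A'\|v^{n+1}\|^2-B'\theta_n^2\|v^n\|^2-C\eta_n^2,$$

where $A'=B\theta^2+\varepsilon(1-s)$ and $B'=B+\varepsilon(1-s)/s$. Since $\theta^2<s$, we may choose $a\in(B'\theta^2,A')$. Then $B'\theta_n^2\le a$ for large $n$. Using $\alpha_{n+1}\le\alpha_n$, we get (2.7) with $b=A'-a$ and $a'=0$.

*Case (C2) with $\theta=0$.* Since $\delta^2\le2$, we have $(1-\kappa)\delta_n^2\le2-\kappa$ for large $n$. By (2.5) with $y=x^n$ and Young's inequality,

$$\begin{aligned}
2\alpha_n(P_n-P_{n+1})&\ge\|r^{n+1}\|^2+\|d^n\|^2-(1-\kappa)\|e^n\|^2-2\langle d^n,u\rangle\\
&\ge\|r^{n+1}\|^2-(1-\kappa)\|d^n\|^2-2\langle d^n,u\rangle\\
&\ge\|r^{n+1}\|^2-(1-\tfrac\kappa2)\|w\|^2-C\|u\|^2 .
\end{aligned}$$

As in [6, 7], we bound the new displacement by the previous residual. By (2.4),

$$r^n/\alpha_{n-1}-\nabla f(x^n)\in\partial g(x^n),\qquad d^n/\alpha_n-\nabla f(z^n)\in\partial g(x^{n+1}).$$

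Monotonicity of $\partial g$ gives

$$\langle w+u,w\rangle\le\frac{\alpha_n}{\alpha_{n-1}}\langle r^n,w\rangle+\alpha_n\langle\nabla f(z^n)-\nabla f(x^n),w\rangle .$$

Hence $\|w\|\le\|r^n\|+(1+\alpha_1L)\|u\|$, and so $(1-\frac\kappa4)\|w\|^2\le\|r^n\|^2+C\|u\|^2$. It follows that

$$2\alpha_n(P_n-P_{n+1})\ge\|r^{n+1}\|^2-\|r^n\|^2+\tfrac\kappa4\|v^{n+1}\|^2-C\theta_n^2\|v^n\|^2 .$$

Since $\theta_n\to0$, this gives (2.7) with $a=b=\kappa/8$ and $a'=1$.

**Step 3: boundedness and summability.** We use the positive-part summation of Alvarez and Attouch [13]. Enlarge $N$ so that $\theta_n\le\tau<1$ for $n\ge N$. For $y\in\operatorname{dom}g$, put

$$\varphi_n=\|x^n-y\|^2,\qquad \varepsilon_n=2\|v^n\|^2+\|e^n\|^2.$$

We have $\|z^n-y\|^2=\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+\theta_n(1+\theta_n)\|v^n\|^2$. Since $2\langle e^n,d^n\rangle-\|d^n\|^2\le\|e^n\|^2$, inequality (2.6) gives, for $n\ge N$,

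$$\varphi_{n+1}-\varphi_n+2\alpha_nP_{n+1}\le\tau[\varphi_n-\varphi_{n-1}]_++\varepsilon_n+2\alpha_n(F(y)-F_*). \tag{2.8}$$

Taking positive parts and summing, we find for $n\ge m\ge N$ that

$$(1-\tau)\sum_{k=m}^{n-1}[\varphi_{k+1}-\varphi_k]_+\le[\varphi_m-\varphi_{m-1}]_++\sum_{k=m}^{n-1}\big(\varepsilon_k+2\alpha_k(F(y)-F_*)\big). \tag{2.9}$$

By (2.2), $\varepsilon_k\le C(\|v^k\|^2+\|v^{k+1}\|^2+\eta_k^2)$. Summing (2.7) therefore yields

$$\sum_{k=N}^{n-1}\varepsilon_k\le C\Big(1+\sum_{k=N}^{n-1}\eta_k^2\Big). \tag{2.10}$$

Now take $y=x_*\in S$ and $M_n=1+\max_{k\le n}\varphi_k$. By (A2), $\eta_k^2\le C(\alpha_k-\alpha_{k+1})^2M_{k+1}$. Hence (2.9) and (2.10) give a constant $C_1$ with

$$M_n\le C_1\Big(1+\sum_{k=N}^{n-1}(\alpha_k-\alpha_{k+1})^2M_{k+1}\Big)\qquad(n\ge N).$$

Since $\sum(\alpha_k-\alpha_{k+1})^2\le\alpha_1^2$, there is $N'\ge N$ with $C_1\sum_{k\ge N'}(\alpha_k-\alpha_{k+1})^2\le\frac12$. Then $M_n\le C+\frac12M_n$ for $n\ge N'$, so $(x^n)$ is bounded.

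Consequently $(z^n)$ and $(E_n)$ are bounded, $\sum\eta_n^2<\infty$, and $\sum\varepsilon_n<\infty$. By (2.9), $\sum[\varphi_{k+1}-\varphi_k]_+<\infty$, so $(\varphi_n)$ converges. Summing (2.8) gives $\sum\alpha_nP_{n+1}<\infty$. This proves (1).

**Step 4: weak convergence.** Apply (2.9) with $y=x^m$. Then $\varphi_m=0$, and so

$$(1-\tau)\|x^n-x^m\|^2\le\sum_{k\ge m}\varepsilon_k+2P_m\sum_{k=m}^{n-1}\alpha_k\qquad(n\ge m\ge N). \tag{2.11}$$

Suppose first that $\sum\alpha_n=\infty$. For large $n$, let $j=j(n)\ge N$ be the largest index with $\sum_{k=j}^{n-1}\alpha_k\ge1$. Then $j(n)\to\infty$. Let $m=m(n)$ minimize $P_m$ over $j+1\le m\le n$. We have

$$P_m\le\sum_{k\ge j}\alpha_kP_{k+1}\to0,\qquad \sum_{k=m}^{n-1}\alpha_k<1 .$$

By (2.11), $\|x^n-x^{m(n)}\|\to0$. Thus every weak sequential cluster point of $(x^n)$ is also one of the minimizing sequence $(x^{m(n)})$. It lies in $S$ because $F$ is weakly lower semi-continuous, and (F2) applies.

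Suppose next that $\sum\alpha_n<\infty$. Then $J=\{n:\alpha_{n+1}<\alpha_n\}$ is infinite. For $n\in J$ we have $\delta\|d^n\|=\alpha_{n+1}E_n<\alpha_nE_n$. By (2.4),

$$P_{n+1}\le\frac{\|r^{n+1}\|}{\alpha_n}\|x^{n+1}-x_*\|\le CE_n\qquad(n\in J). \tag{2.12}$$

In particular, $P_m$ is bounded for $m-1\in J$. Along these indices, (2.11) gives $\sup_{n\ge m}\|x^n-x^m\|\to0$. So $(x^n)$ converges strongly to some $\bar x$, and so does $(z^n)$. Continuity of $\nabla f$ gives $E_n\to0$. By (2.12) and lower semi-continuity, $\bar x\in S$. This proves (2).

**Step 5: rates.** Under (C2), the sequence $(W_n)$ is eventually nonincreasing by (2.7). It is summable by Step 3, because $\alpha_nP_n\le\alpha_{n-1}P_n$ and $\|r^{n+1}\|\le\|d^n\|+\|e^n\|$. Now (F3) and $\inf\alpha_n>0$ give (3).

For (4), we have $E_n\le C\|d^n\|^\nu$. Estimate (2.12) holds whether or not $J$ is infinite. So there are $c,c'>0$ with

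$$\alpha_{n+1}=\delta\|d^n\|/E_n\ge cE_n^{(1-\nu)/\nu}\ge c'P_{n+1}^{(1-\nu)/\nu}\qquad(n\in J).$$

Put $\bar P_n=\min_{2\le k\le n}P_k$. Each $\alpha_n$ equals either $\alpha_1$ or $\alpha_{k+1}$ for some $k\in J$ with $k<n$. Hence $\alpha_n\ge c''\bar P_{n+1}^{(1-\nu)/\nu}$ for some $c''>0$. By (1), $\sum\bar P_{n+1}^{1/\nu}<\infty$, and (F3) completes the proof. ∎

The next theorem treats accelerated inertia. After inequality (2.13), its proof follows the arguments of [1–3].

**Theorem 2.3.** *Assume (A3) and $\delta\le1/2$. Let $t_n\ge1$ satisfy $t_n\to\infty$ and $t_{n+1}^2-t_{n+1}\le t_n^2$, and let $\theta_n=(t_n-1)/t_{n+1}$ for all large $n$. Then $P_n=O(t_n^{-2})$, and $(x^n)$ converges weakly to a point of $S$.*

*Proof.* The function $2s-\kappa s^2$ increases on $[0,1]$, and $2\delta-\kappa\delta^2<1$. By (2.3), for large $n$,

$$2\langle e^n,d^n\rangle-\kappa\|e^n\|^2\le(2\delta_n-\kappa\delta_n^2)\|d^n\|^2\le\|d^n\|^2 .$$

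Hence (2.6) gives, for all $y\in\operatorname{dom}g$,

$$\|x^{n+1}-y\|^2+2\alpha_n(F(x^{n+1})-F(y))\le\|z^n-y\|^2. \tag{2.13}$$

Put $y^n=x^{n-1}+t_nv^n$. For $x_*\in S$, take $y=(1-1/t_{n+1})x^n+x_*/t_{n+1}$ in (2.13) and multiply by $t_{n+1}^2$. By convexity,

$$2\alpha_nt_{n+1}^2P_{n+1}+\|y^{n+1}-x_*\|^2\le2\alpha_n(t_{n+1}^2-t_{n+1})P_n+\|y^n-x_*\|^2 .$$

So $\mathcal E_n(x_*)=2\alpha_nt_n^2P_n+\|y^n-x_*\|^2$ is eventually nonincreasing. Since $\inf\alpha_n>0$, the rate follows. The sequence $(y^n)$ is bounded, and

$$x^n=(1-1/t_n)x^{n-1}+y^n/t_n. \tag{2.14}$$

Thus $(x^n)$ is bounded, and its weak sequential cluster points lie in $S$.

Let $x',x''$ be two such points. Since $\mathcal E_n(x')-\mathcal E_n(x'')$ converges, $\langle y^n,x'-x''\rangle$ has a limit. From $t_{n+1}\le t_n+1$ we get $\sum1/t_n=\infty$. So (2.14) shows that $\langle x^n,x'-x''\rangle$ has the same limit. Therefore $\langle x',x'-x''\rangle=\langle x'',x'-x''\rangle$, that is, $x'=x''$. ∎

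**Remark 2.4.** Summable inertia gives $\theta=0$. Hence each of (C1) and (C2) contains the weak convergence statement of [11, Theorem 2.2].

The proof in [11] discards a term with coefficient $1-2\delta\alpha_n/\alpha_{n+1}$, which has the wrong sign for $\delta>1/2$. Theorem 2.2 above supplies a proof for that range. We do not claim the explicit product bound in part (1) of their theorem.

The experiments in [11] use $\delta=0.4$ with non-summable inertia. That choice is covered by Theorem 2.3.

## 3. Counterexamples and Numerical Values

In this section, we show that the thresholds cannot be raised. The idea of disproving convergence by interpolating a cycle comes from earlier work; see Lessard, Recht and Packard [14] and Goujaud, Dieuleveut and Taylor [15]. Here the cycle must also leave the stepsize (2.1) unchanged, tolerate varying $\theta_n$, and be reached from $x^0=x^1$.

**Lemma 3.1.** *Let $\theta\in[0,1]$ and $\delta>\overline\Delta(\theta)$. There are a Euclidean space $Y$, sequences $(X_k)$ and $(R_k)$ in $Y$ with a common period, and a convex, Lipschitz, coercive function $\phi:Y\to\mathbb R$ with the following properties. Put*

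$$Z_k=X_k+\theta(X_k-X_{k-1}),\qquad D_k=Z_k-X_{k+1}.$$

*Then, for all $k$:*

1. *$X_{k+1}\ne X_k$, $R_k\ne0$ and $\|D_k-R_{k+1}\|<\delta\|D_k\|$.*
2. *$\nabla\phi(y)=R_k+y-X_k$ near $X_k$, and $\nabla\phi(y)=y-X_{k+1}$ near $Z_k$.*

*Proof.* Call a finite family of triples $(y_i,s_i,c_i)\in Y\times Y\times\mathbb R$ *strict* if

$$c_i+\langle s_i,y_j-y_i\rangle<c_j\qquad(i\ne j).$$

Given such a family, let $\psi(y)=\frac12\|y\|^2$ for $\|y\|\le\epsilon$ and $\psi(y)=\epsilon\|y\|-\frac12\epsilon^2$ otherwise. Define

$$\phi(y)=\max\Big\{\|y\|-C_0,\ \max_i\big(c_i+\langle s_i,y-y_i\rangle+\psi(y-y_i)\big)\Big\}.$$

This function is convex, Lipschitz and coercive. For small $\epsilon>0$ and large $C_0$, the $i$-th term is strictly largest near $y_i$, so $\nabla\phi(y)=s_i+y-y_i$ there. It therefore suffices to find a strict family satisfying (1), with slopes $R_k$ at $X_k$ and $D_k$ at $Z_k$.

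*Case $\theta=0$.* In $\mathbb R^3$, take

$$X_k=\big(\cos\tfrac{k\pi}2,\ \sin\tfrac{k\pi}2,\ (-1)^k\varepsilon\big),\qquad R_k=D_k=X_k-X_{k+1}.$$

For $j=1,2,3$, the products $\langle D_k,X_{k+j}-X_k\rangle$ equal $-2-4\varepsilon^2$, $-2$ and $-4\varepsilon^2$, respectively. So the four triples $(X_k,D_k,0)$ are strict for $\varepsilon>0$. Moreover, for small $\varepsilon$,

$$\frac{\|D_k-R_{k+1}\|^2}{\|D_k\|^2}=\frac{4+16\varepsilon^2}{2+4\varepsilon^2}<\delta^2 .$$

*Case $0<\theta\le1$.* By the proof of Lemma 1.3, there is $q\in(0,\theta)$ with $h_\theta(q)<\delta$. Let $(\xi_k)$ be the standard basis of $Y=\mathbb R^K$, indexed modulo $K$, and put $U_k=\sum_{j=0}^{K-1}q^j\xi_{k+j}$. Summing geometric series gives

$$\langle U_k,U_{k-j}\rangle=\frac{1-q^K}{1-q^2}\,(q^j+q^{K-j})\qquad(0\le j\le K).$$

Subtract the mean of the $U_k$ and normalize. We obtain unit vectors $V_k$ with $\sum_{k=0}^{K-1}V_k=0$ and, for $0\le j\le K$,

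$$\langle V_k,V_{k-j}\rangle=\rho_j:=\frac{q^j+q^{K-j}-\beta}{\Gamma},\qquad \beta=\frac1K\sum_{i=0}^{K-1}(q^i+q^{K-i}),\qquad\Gamma=1+q^K-\beta .$$

Put $p=\rho_1$. We have

$$\frac1K\le\beta\le\frac2{K(1-q)},\qquad \Gamma(p-q)=q^{K-1}-q^{K+1}-(1-q)\beta .$$

So $p$ tends to $q$ from below as $K\to\infty$. Fix $K$ so large that $0<p<q$ and $h_\theta(p)<\delta$.

Define a $K$-periodic sequence by $X_0=0$ and $X_k-X_{k-1}=V_k$. Then $D_k=\theta V_k-V_{k+1}$. Set

$$\gamma=\frac{\theta-p}{1-p^2},\qquad Q_{k+1}=\gamma(V_k-pV_{k+1}),\qquad c=\theta(\theta-p)>0 .$$

A direct calculation gives $D_k-Q_{k+1}=\frac{1-\theta p}{1-p^2}(pV_k-V_{k+1})$. Hence

$$\|D_k-Q_{k+1}\|=h_\theta(p)\|D_k\|<\delta\|D_k\|. \tag{3.1}$$

For $0\le j\le K-1$, put $a_j=\rho_j-p\rho_{j+1}$ and $b_j=\theta\rho_j-\rho_{j+1}$. Then

$$\langle Q_{k+1},V_{k-j}\rangle=\gamma a_j,\qquad \langle D_k,V_{k-j}\rangle=b_j.$$

In particular, both sequences sum to zero. Explicitly,

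$$\begin{aligned}
\Gamma a_j&=(1-pq)q^j+(q-p)q^{K-1-j}-(1-p)\beta,\\
\Gamma b_j&=(\theta-q)q^j-(1-\theta q)q^{K-1-j}+(1-\theta)\beta .
\end{aligned}$$

The sequence $(b_j)$ is strictly decreasing. Thus $b_j<b_0=\theta-p$ and $\sum_{i<j}b_i>0$ for $1\le j\le K-1$.

The sequence $(a_j)$ is convex, with $a_0=1-p^2$ and $a_{K-1}=0$. Thus $a_j\le a_0$, and once a term is nonpositive, all later terms are nonpositive. Since the total is zero, $\sum_{i<j}a_i\ge0$ for every $j$.

Now use $X_{k-j}-X_k=-\sum_{i<j}V_{k-i}$, $Z_{k-j}=X_{k-j}+\theta V_{k-j}$ and $\langle Q_{k+1},X_{k+1}-X_k\rangle=0$. We obtain $\langle D_k,Z_k-X_k\rangle=c$ and

$$\begin{aligned}
\langle D_k,X_i-X_k\rangle&<0,&\langle D_k,Z_i-X_k\rangle&<c&&(i\not\equiv k \bmod K),\\
\langle Q_k,X_i-X_k\rangle&\le0,&\langle Q_k,Z_i-X_k\rangle&\le c&&(\text{all }i).
\end{aligned}$$

For $\varepsilon\in(0,\frac12)$, put $R_k=(1-2\varepsilon)Q_k+\varepsilon D_k$ and $c'=(1-\varepsilon/2)c$. Then

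$$\begin{aligned}
\langle R_k,X_i-X_k\rangle&<0,&c'+\langle D_k,Z_i-Z_k\rangle&<c'&&(i\not\equiv k \bmod K),\\
\langle R_k,Z_i-X_k\rangle&\le(1-\varepsilon)c<c',&c'+\langle D_k,X_i-Z_k\rangle&\le c'-c<0&&(\text{all }i).
\end{aligned}$$

So the $2K$ triples $(X_k,R_k,0)$ and $(Z_k,D_k,c')$ form a strict family, and $R_k\ne0$. By (3.1), property (1) holds for small $\varepsilon$. ∎

**Theorem 3.2.** *Let $(\theta_n)$ be any nonnegative sequence converging to $\theta\in[0,1]$. Let $\delta>\overline\Delta(\theta)$ and $\alpha_1>0$. There are a finite-dimensional problem satisfying (A1) and (A3), and a starting point $x^0=x^1$, for which Algorithm 2.1 eventually follows a nonconstant cycle containing no minimizer.*

*Proof.* By rescaling $f$ and $g$, we may assume $\alpha_1=1$. Take the data of Lemma 3.1. On $H=Y\times\mathbb R$, define

$$f_0(y,t)=\max\{\phi(y),\ t-C_1,\ \langle X_0-X_1,y\rangle-t-C_1\},$$

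where the third term is omitted if $\theta=0$. Choose $C_1$ so that the first term is strictly largest at all the points $(X_k,0)$ and $(Z_k,0)$.

Let $f$ be the convolution of $f_0$ with a smooth, even probability density of small compact support. Then $f$ is convex, $f\ge f_0$, and $\nabla f$ is Lipschitz and bounded in norm by some $G$. This convolution preserves affine maps. So, if the support is small enough, there is $T>0$ such that:

- $\nabla f(X_k,0)=(R_k,0)$, and $\nabla f(y,0)=(y-X_{k+1},0)$ for $y$ in a neighborhood $\mathcal N_k$ of $Z_k$;
- $\nabla f(X_0,t)=(0,1)$ for $t\ge T$;
- if $\theta>0$, then $\nabla f(X_0,t)=(X_0-X_1,-1)$ for $t\le-T$;
- if $\theta=0$, then $\nabla f(X_0,t)=(X_0-X_1,0)$ for $t\le0$.

Choose $m\ge1$ so that, for all $n>m$ and all $k$, we have $\theta_n\ge\theta/2$ and the point $z=X_k+\theta_n(X_k-X_{k-1})$ satisfies

$$z\in\mathcal N_k,\qquad\|z-X_{k+1}-R_{k+1}\|<\delta\|z-X_{k+1}\|. \tag{3.2}$$

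Put $T'=\max\{1,T,2G/\delta\}$. Let $M=T'$ if $\theta=0$, and $M=2T'/\theta$ otherwise. Define $g(y,t)=Mt$ for $t\ge0$ and $g(y,t)=+\infty$ for $t<0$. Then $f+g$ is coercive, so (A1) holds, and

$$\operatorname{prox}_g(y,t)=(y,\max\{0,t-M\}).$$

Since $E_n\le2G$, the stepsize is unchanged whenever $\|z^n-x^{n+1}\|\ge T'$.

*Reaching the cycle.* Define $\omega_1=0$ and $\omega_{n+1}=\theta_n\omega_n+M+1$. Put $\ell_n=\sum_{i=n+1}^{m+1}\omega_i$ for $0\le n\le m+1$, so that $\ell_0=\ell_1$ and $\ell_{m+1}=0$. Start at $x^0=x^1=(X_0,\ell_1)$. By induction, for $1\le n\le m$,

$$z^n=(X_0,\ell_{n+1}+M+1),\qquad x^{n+1}=(X_0,\ell_{n+1}),\qquad\alpha_{n+1}=1 .$$

Hence $x^{m+1}=(X_0,0)$ and $z^{m+1}=(X_0,-\theta_{m+1}\omega_{m+1})$.

If $\theta>0$, then $\theta_{m+1}\omega_{m+1}\ge T'$, which gives $x^{m+2}=(X_1,0)$ and $\alpha_{m+2}=1$. If $\theta=0$, we again get $x^{m+2}=(X_1,0)$. In this case $\alpha_{m+2}=1$ because

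$$E_{m+1}=\|D_0-R_1\|<\delta\|D_0\|\le\delta\|z^{m+1}-x^{m+2}\|.$$

*Staying on the cycle.* By (3.2) and induction, $x^{m+1+k}=(X_k,0)$ and $\alpha_{m+1+k}=1$ for every $k\ge0$. Every subgradient of $F$ at $(X_k,0)$ has first component $R_k\ne0$. So none of these points is a minimizer. ∎

Theorems 2.2, 2.3 and 3.2 together give the exact range.

**Corollary 3.3.** *Let $0\le\theta_n\to\theta<1$, or let $(\theta_n)$ be the sequence of Algorithm 1.1 and $\theta=1$. Algorithm 2.1 converges weakly for every problem satisfying (A1) and (A3), from every starting point, if and only if $\delta\le\overline\Delta(\theta)$.*

The next example shows that, without (A3), neither the bound $\Delta(0)=1$ nor the exponent in (A2) can be raised. It applies even to summable inertia.

**Proposition 3.4.** *Let $(\theta_n)$ be bounded and strictly positive, let $\alpha_1>0$, and take $H=\mathbb R$ and $g=0$. Suppose that either $\delta>1$ and $\varepsilon=0$, or $0<\delta\le1$ and $\varepsilon>0$. There is an $f$ satisfying (A1), with $f'$ locally Lipschitz and $|f'(x)|\le C(1+|x|^{1+\varepsilon})$, such that $|x^n|\to\infty$ from some starting point.*

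*Proof.* Let $\Lambda\ge\max\{2,1+2\sup\theta_n\}$. Prescribe $x^n=(-\Lambda)^n$ for $n\ge1$, and $x^0=x^1$. Then $z^1=x^1$. For $n\ge2$, the point $z^n$ has the sign of $x^n$, and $\Lambda^n<|z^n|\le\Lambda^{n+1}$. Put $G_0=0$ and define recursively

$$G_n=\frac{|z^n|+\Lambda^{n+1}}{\alpha_n},\qquad\alpha_{n+1}=\alpha_n\min\Big\{1,\frac{\delta G_n}{G_n+G_{n-1}}\Big\}.$$

Since $(\alpha_n)$ is nonincreasing, $G_{n-1}/G_n\le2/\Lambda\le1$.

Let $\chi=0$ on $[0,\Lambda^2]$. For $n\geq1$, let $\chi=(-1)^nG_n$ on the segment between $z^n$ and $x^{n+2}$. Extend $\chi$ affinely across the remaining gaps, all of which have positive length. Then $\chi$ is nondecreasing and locally Lipschitz. So $f(x)=\int_0^x\chi$ is convex and is minimized at $0$.

We have $z^n-\alpha_n\chi(z^n)=x^{n+1}$ and $|\chi(z^n)-\chi(x^{n+1})|=G_n+G_{n-1}$. Hence Algorithm 2.1 generates exactly these points and stepsizes.

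It remains to check the growth. For $\Lambda^n\le|x|\le\Lambda^{n+1}$, we have $|\chi(x)|\le G_n\le2\Lambda^{n+1}/\alpha_n$. If $\delta>1$, choose $\Lambda$ with $1+2/\Lambda\le\delta$, so that $\alpha_n=\alpha_1$. If $\delta\le1$, choose $\Lambda$ with $\Lambda^\varepsilon\ge2/\delta$, so that $\alpha_n\ge\alpha_1(\delta/2)^{n-1}\ge\alpha_1\Lambda^{-\varepsilon n}$. In both cases $|\chi(x)|\le C(1+|x|^{1+\varepsilon})$. ∎

Table 1 lists values of the threshold obtained from (1.3). No numerical computation is used in the proofs.

**Table 1.** The largest admissible $\delta$ in Corollary 3.3, with decimals rounded.

| $\lim\theta_n$ | $0$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ | $0.99$ | $1$ (FISTA) |
|---|---|---|---|---|---|---|---|
| $\overline\Delta$ | $\sqrt2$ | $0.970$ | $0.890$ | $0.770$ | $0.666$ | $0.551$ | $1/2$ |

The threshold jumps at $\theta=0$: any positive limiting inertia lowers it from $\sqrt2$ to below $1$. On the other hand, $\Delta(\theta)>1/2$ for every $\theta<1$. So under (A2), the choice $\delta\le1/2$ is admissible for all inertial sequences with $\limsup\theta_n<1$.

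## 4. Conclusion

For Lipschitz gradients, we found the exact range of the stepsize constant in the method of [11], both for inertial parameters converging to a limit below $1$ and for the FISTA parameters. For $\theta=\limsup\theta_n<1$ and $\delta<\Delta(\theta)$, we proved weak convergence when the gradient is only continuous with linear growth. We have not settled the boundary case $\delta=\Delta(\theta)$ without the Lipschitz condition, nor convergence for $\delta\le1/2$ with general sequences $\theta_n\to1$ outside Theorem 2.3.
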